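\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\makeatletter
\def\paragraph{\@startsection{paragraph}{4}\z@{.5\linespacing}{-\fontdimen2\font}{\normalfont\bfseries}}
\makeatother
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Consistency for a stochastic generalized logistic equation]{A short proof of strong consistency for a stochastic generalized logistic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The purpose of this note is to give a short proof that the maximum likelihood estimators of the growth rate $\alpha$ and the shape parameter $m$ in $dX=\alpha X(1-X^m)\,dt+\sigma X\,dB$ are strongly consistent, a theorem stated by Baltazar-Larios, Delgado-Vences, Diaz-Infante and Lince Gomez. The convexity of $m\mapsto x^m$ takes the place of uniform estimates for stochastic integrals, and Chebyshev's covariance inequality locates the roots of the likelihood equation. The proof covers every $m>0$ and $\alpha\ge\sigma^2/2$, including the null recurrent case, and every choice of roots that stays away from $0$ and $\infty$. An explicit such choice is given. We also show that the statement is false for $\alpha<\sigma^2/2$, and for an arbitrary choice of roots.
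\end{abstract}

\maketitle

\section{Introduction and contribution}

Richards \cite{Ri} made the logistic growth curve more flexible by raising the crowding term to a power $m$, the shape parameter. Adding multiplicative white noise to his model gives the stochastic generalized logistic differential equation (SGLDE). Its drift is linear in the growth rate $\alpha$ but not in $m$, so the maximum likelihood estimator (MLE) of $m$ has no closed form.

Baltazar-Larios, Delgado-Vences, Diaz-Infante and Lince Gomez \cite{BDDL} estimate $m$ by a positive root of a scalar likelihood equation, and then $\alpha$ by an explicit formula. Their main result \cite[Theorem 3.1]{BDDL} asserts that this pair is strongly consistent as the observation time grows. Two difficulties must be met in a proof. A family of stochastic integrals has to be controlled uniformly in $m$, and the limiting equation has to be shown to have no false roots.

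\paragraph{Our contribution}
We meet both difficulties with convexity. By It\^o's formula, the likelihood depends on $m$ through the convex functions $X_T^m$ and $\int_0^TX_t^m\,dt$. Pointwise convergence of convex functions carries with it locally uniform convergence of the functions and of their derivatives. In the ergodic case the limiting equation then says that a certain covariance vanishes. It is the covariance of two chord slopes of convex or concave functions, so its sign is evident. In the null recurrent case the integrand itself has a fixed sign.

The only limit theorems used are the ergodic theorem for a single function and the strong law for a single martingale. The proof needs no moment bound for the process and no maximal inequality.

The statement in \cite{BDDL} does not restrict the noise level $\sigma$, and it does not say which root is meant. Both points matter. If $\alpha<\sigma^2/2$, no consistent estimator of $m$ exists. Moreover, once the path has exceeded the carrying capacity, the likelihood equation has arbitrarily large roots and the likelihood has no global maximum. We prove almost sure convergence for all $\alpha\ge\sigma^2/2$ and for every choice of roots that stays away from $0$ and $\infty$, as a strongly consistent choice must. We also give such a choice that requires no prior bounds on the parameters.

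\paragraph{Literature review}
The argument in \cite[Appendix A]{BDDL} applies Markov's inequality to variables that take both signs, and it infers convergence in probability from a vanishing mean. We use no part of it.

The closest earlier result we know is due to Huzak \cite[Theorem 4.5 and Example 5.1]{Hu}. He obtains strong consistency of the MLE in the ergodic generalized logistic model, with unknown carrying capacity and a relatively compact parameter set. It follows from a general theorem that assumes integrable bounds on the derivatives of the drift up to order $d+3$ in the $d$ parameters. Other general treatments are those of Kutoyants \cite{Ku}, of van Zanten \cite{vZ}, who uses empirical process theory for martingales, and of Loukianova and Loukianov \cite{LL} for Harris recurrent diffusions. Drifts linear in the parameter are treated by Mishura \cite{Mi}.

The devices we combine are classical. Removing the stochastic integral from a likelihood by It\^o's formula appears in L\'anska \cite{La}. Lemma \ref{lem:convex} is a case of \cite[Theorems 10.8 and 25.7]{Ro}, and convexity was used in this way for a concave log-likelihood by Andersen and Gill \cite{AG}. Here the log-likelihood is not concave, and we apply the lemma to its ingredients.

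\medskip
Section \ref{sec:sglde} describes the model and the two limit theorems. Section \ref{sec:est} defines the estimators and states the results, and Section \ref{sec:disc} contains closing comments. Appendix \ref{app:A} proves consistency. Appendix \ref{app:B}, which that proof does not use, examines the hypotheses.

\section{The stochastic generalized logistic equation}\label{sec:sglde}

\paragraph{The model}
As in \cite{BDDL}, the carrying capacity is normalized to $1$:
\begin{equation}\label{sde}
dX_t=\alpha X_t(1-X_t^m)\,dt+\sigma X_t\,dB_t,\qquad X_0=x_0.
\end{equation}
Here $\alpha,m,\sigma>0$ and $B$ is a standard Brownian motion. The initial value $x_0>0$ may be random, provided it is independent of $B$ and its law does not depend on the parameters. By conditioning, almost sure statements need only be proved for fixed $x_0$. It\^o's formula shows that the solution is
\begin{equation}\label{sol}
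X_t=Z_t\Big(1+\alpha m\int_0^tZ_s^m\,ds\Big)^{-1/m},\qquad Z_t=x_0e^{(\alpha-\sigma^2/2)t+\sigma B_t}.
\end{equation}
From now on $X$ is the solution for the true values $(\alpha_0,m_0)$, and $\gamma=2\alpha_0/\sigma^2$.

\paragraph{Long-time behavior}
The scale density of $X$ is $x^{-\gamma}\exp(\gamma x^{m_0}/m_0)$. When $\gamma\ge1$ it is integrable neither at $0$ nor at $\infty$, so $X$ is recurrent. The speed measure is
\[
\pi(dx)=\mathrm{const}\cdot x^{\gamma-2}\exp(-\gamma x^{m_0}/m_0)\,dx,\qquad x>0.
\]
We write $\pi(\varphi)=\int\varphi\,d\pi$. For $\gamma\ge1$, the ratio ergodic theorem \cite[Theorem 23.14]{Ka} states that
\[
\int_0^T\varphi(X_t)\,dt\Big/\int_0^T\psi(X_t)\,dt\longrightarrow\pi(\varphi)/\pi(\psi)\quad\text{a.s.}
\]
for Borel functions $\varphi,\psi\ge0$ with $\pi(\varphi)<\infty$ and $0<\pi(\psi)\le\infty$.

If $\gamma>1$, we normalize $\pi$ to be a probability and put $V_T=T$. If $\gamma=1$, then $\pi$ is infinite, and we let $V_T$ be the time spent in $[1,2]$ up to $T$, divided by $\pi([1,2])$. Then $V_T\to\infty$ by recurrence, and $V_T=o(T)$ by the choice $\psi=1$. In both cases,
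\begin{equation}\label{erg}
\frac1{V_T}\int_0^TX_t^m\,dt\longrightarrow\pi(x^m)<\infty\quad\text{a.s., for each }m>0.
\end{equation}

A continuous local martingale $N$ converges a.s.\ on $\{\langle N\rangle_\infty<\infty\}$ and is a.s.\ $o(\langle N\rangle_T)$ on the complement \cite[Section V.1]{RY}. Hence, almost surely,
\begin{equation}\label{slln}
\langle N\rangle_T=O(V_T)\quad\Longrightarrow\quad N_T=o(V_T).
\end{equation}

\section{Data and estimators}\label{sec:est}

\subsection{Continuous observation}
We observe $X$ on $[0,T]$. Put $f_m(x)=1-x^m$ and
\[
S_T(m)=\int_0^TX_t^m\,dt,\qquad U_T(m)=\int_0^TX_t^{m-1}\,dX_t.
\]
It\^o's formula reads
\begin{equation}\label{ito}
X_T^m=x_0^m+mU_T(m)+\tfrac12\sigma^2m(m-1)S_T(m).
\end{equation}
We always use the version of $U_T$ given by \eqref{ito}, which is smooth in $m$. Primes denote derivatives in $m$. It\^o's formula for $\partial_m(x^m/m)$ shows that $U_T'(m)=\int_0^TX_t^{m-1}\log X_t\,dX_t$.

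The drift of $\log X$ is a continuous function of the state, and there is no explosion. By Girsanov's theorem \cite[Theorem 7.7]{LS}, the law of $\log X$ on $[0,T]$ is therefore equivalent to that of $\log x_0+\sigma B$, for all parameter values. Up to a term free of $(\alpha,m)$, the log-likelihood is
\[
l_T(\alpha,m)=\sigma^{-2}\big(\alpha A_T(m)-\tfrac12\alpha^2C_T(m)\big),
\]
where
\begin{equation}\label{AC}
\begin{aligned}
A_T(m)&=\int_0^T\frac{f_m(X_t)}{X_t}\,dX_t=U_T(0)-U_T(m),\\
C_T(m)&=\int_0^Tf_m(X_t)^2\,dt=T-2S_T(m)+S_T(2m)>0.
\end{aligned}
\end{equation}
Define
\[
a_T=A_T/C_T,\qquad g_T=C_TA_T'-\tfrac12A_TC_T'.
\]
The estimators of \cite[(3.3)--(3.5)]{BDDL} are given by
\begin{equation}\label{mle}
g_T(\hat m_T)=0,\qquad \hat m_T>0,\qquad\hat\alpha_T=a_T(\hat m_T).
\end{equation}

\subsection{Consistency of the MLEs}

\begin{theorem}\label{thm}
Let $m_0>0$ and $\alpha_0\ge\sigma^2/2$. With probability one, the following statements hold for every compact interval $J\subset(0,\infty)$ with $m_0$ in its interior.
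\begin{enumerate}
\item[(a)] Any solutions of \eqref{mle} with $\hat m_T\in J$ for all large $T$ satisfy
\[
\lim_{T\to\infty}\begin{pmatrix}\hat\alpha_T\\ \hat m_T\end{pmatrix}=\begin{pmatrix}\alpha_0\\ m_0\end{pmatrix}.
\]
\item[(b)] Such solutions exist. For all large $T$, the function $l_T$ attains its maximum over $(0,\infty)\times J$, and every maximizer solves \eqref{mle}.
\end{enumerate}
In particular, if $\hat m_T$ is the positive root of $g_T$ that minimizes $|\log m|$, then $(\hat\alpha_T,\hat m_T)$ is strongly consistent.
\end{theorem}

The proof is given in Appendix \ref{app:A}.

\begin{remark}
In the last assertion, take the smaller root in case of a tie, and $\hat m_T=1$ if there is no root. The interval $J$ may depend on the path, so (a) says that a choice of roots is strongly consistent if and only if $\limsup_T|\log\hat m_T|<\infty$ a.s.
\end{remark}

\subsection{The role of the hypotheses}
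The next three statements are proved in Appendix \ref{app:B}. The first shows that the range of parameters cannot be enlarged.

\begin{proposition}\label{prop:transient}
Fix $0<\alpha_0<\sigma^2/2$. No estimator based on $(X_t)_{t\le T}$ converges in probability to the true shape parameter for two different values of that parameter.
\end{proposition}

The second shows that one can take neither an arbitrary root nor a global maximizer.

\begin{proposition}\label{prop:large}
Fix $T>0$. Almost surely on the event $\{\max_{t\le T}X_t>1\}$, the function $g_T$ has arbitrarily large roots and $\sup_{\alpha,m>0}l_T(\alpha,m)=\infty$.
\end{proposition}

When $\alpha_0\ge\sigma^2/2$, recurrence makes the probability of this event tend to $1$. The smallest root in $[T,\infty)$ then gives an inconsistent solution of \eqref{mle}. In the ergodic case, large roots are the only obstruction.

\begin{proposition}\label{prop:small}
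Let $\alpha_0>\sigma^2/2$. Almost surely there is $\delta>0$ such that $g_T>0$ on $(0,\delta]$ for all large $T$. Hence every bounded choice of positive roots, for instance the smallest, is strongly consistent.
\end{proposition}

\section{Discussion and conclusion}\label{sec:disc}

\paragraph{Principal findings}
The estimators \eqref{mle}, with the root chosen as in Theorem \ref{thm}, are strongly consistent throughout the recurrent range. The uniformity in $m$ for which the general theory needs estimates comes here from the identity \eqref{ito}.

\paragraph{Strengths and limitations}
One argument covers the ergodic and null recurrent cases, and it controls all roots in a compact interval, whether or not they are maxima. It relies on the form of the drift and does not replace the general theorems of \cite{Hu,Ku,vZ}. Like \cite[Theorem 3.1]{BDDL}, it concerns continuous observation only.

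\paragraph{Open questions}
We have not decided whether Proposition \ref{prop:small} holds at $\alpha_0=\sigma^2/2$; Theorem \ref{thm} does not depend on the answer. The limit law of the estimators at this value is also not studied here.

\appendix

\section{Proof of consistency}\label{app:A}

We say that $F_T\to F$ \emph{in $C^1$} if $F_T\to F$ and $F_T'\to F'$ locally uniformly on $(0,\infty)$.

\begin{lemma}\label{lem:convex}
If differentiable convex functions $F_T$ on $(0,\infty)$ converge at every rational point to a continuously differentiable function $F$, then $F_T\to F$ in $C^1$.
\end{lemma}

\begin{proof}
Cover a neighborhood of a compact interval by a finite rational grid. On each inner cell, $F_T'$ lies between the chord slopes of $F_T$ over the two adjacent cells. These converge to the chord slopes of $F$, which are uniformly close to $F'$ on the cell when the grid is fine. So $F_T'\to F'$ locally uniformly. Now integrate from a rational point.
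\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Write $\dot f_m=\partial_mf_m=-x^m\log x$. The function $m\mapsto\pi(x^m)$ is a Laplace transform that is finite on $(0,\infty)$, so it is smooth there and can be differentiated under the integral sign.

\medskip\noindent\emph{Step 1: the limiting equation.}
The function $S_T$ is convex. By \eqref{erg} at rational $m$ and Lemma \ref{lem:convex}, almost surely
\begin{equation}\label{Slim}
S_T(m)/V_T\to\pi(x^m)\quad\text{in }C^1.
\end{equation}
By \eqref{sde},
\begin{equation}\label{Udec}
U_T(m)=\alpha_0\big(S_T(m)-S_T(m+m_0)\big)+\sigma\int_0^TX_t^m\,dB_t .
\end{equation}
For $m>0$ the last integral has bracket $S_T(2m)=O(V_T)$. So by \eqref{slln}, almost surely,
\begin{equation}\label{Ulim}
U_T(m)/V_T\to\alpha_0\pi(x^mf_{m_0})
\end{equation}
for all rational $m>0$. Also $B_T/T\to0$ a.s. The rest of the proof is deterministic.

Divide \eqref{ito} by $V_T$. The left side is convex in $m$, and the right side converges at rational points to a smooth function. By Lemma \ref{lem:convex}, the convergence is in $C^1$. Solving \eqref{ito} for $U_T$ and using \eqref{Slim}, we see that \eqref{Ulim} also holds in $C^1$.

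Insert these limits in \eqref{AC}, using \eqref{Udec} for $U_T(0)$. Locally uniformly, $(A_T/T,C_T/T)$ tends to $(\alpha_0\pi(f_{m_0}f_m),\pi(f_m^2))$ if $\gamma>1$. If $\gamma=1$ it tends to $(\alpha_0,1)$, because $V_T=o(T)$. Hence, locally uniformly,
\begin{equation}\label{alim}
a_T(m)\to a(m):=\begin{cases}\alpha_0\,\pi(f_{m_0}f_m)/\pi(f_m^2),&\gamma>1,\\ \alpha_0,&\gamma=1,\end{cases}
\end{equation}
and
\begin{equation}\label{glim}
\frac{g_T}{V_TC_T}=\frac{A_T'}{V_T}-a_T\frac{C_T'}{2V_T}\to h,\qquad h(m):=\alpha_0\pi(f_{m_0}\dot f_m)-a(m)\pi(f_m\dot f_m).
\end{equation}
The functions $a$ and $h$ are continuous, and $a(m_0)=\alpha_0$. Also $a>0$, since $f_m$ and $f_{m_0}$ have the same sign.

\medskip\noindent\emph{Step 2: $h(m)$ has the sign of $m_0-m$.}
If $\gamma=1$, then
\[
h(m)=\alpha_0\int x^m(x^{m_0}-x^m)\log x\,\pi(dx),
\]
and the integrand has that sign for every $x\ne1$.

If $\gamma>1$, let $\nu_m$ be the probability measure $f_m^2\,d\pi/\pi(f_m^2)$. Then
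\begin{equation}\label{cov}
h(m)=\alpha_0\,\pi(f_m^2)\Cov_{\nu_m}(r_m,q_m),
\end{equation}
where, with $z=x^m$,
\[
r_m=\frac{f_{m_0}}{f_m}=\frac{z^{m_0/m}-1}{z-1},\qquad q_m=\frac{\dot f_m}{f_m}=\frac1m\,\frac{z\log z}{z-1}.
\]
Both are slopes of chords from $z=1$. Since $z\log z$ is strictly convex, $q_m$ is strictly increasing. Likewise $r_m$ is strictly increasing if $m<m_0$ and strictly decreasing if $m>m_0$, as $z^{m_0/m}$ is then strictly convex or strictly concave. The claim follows from Chebyshev's identity
\[
2\Cov_\nu(r,q)=\iint\big(r(x)-r(y)\big)\big(q(x)-q(y)\big)\,\nu(dx)\,\nu(dy).
\]

\medskip\noindent\emph{Step 3: conclusion.}
Let $\varepsilon>0$ be such that $m_0\pm\varepsilon\in J$. By \eqref{glim} and Step 2, for all large $T$,
\begin{equation}\label{sign}
g_T>0\ \text{ on }J\cap(0,m_0-\varepsilon],\qquad g_T<0\ \text{ on }J\cap[m_0+\varepsilon,\infty).
\end{equation}
Thus roots in $J$ tend to $m_0$, and \eqref{alim} gives $\hat\alpha_T\to a(m_0)=\alpha_0$. This proves (a).

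For large $T$ we have $a_T>0$ on $J$, so $l_T(\cdot,m)$ has its unique maximum at $a_T(m)$. The maximal value $A_T^2/(2\sigma^2C_T)$ has derivative $a_Tg_T/(\sigma^2C_T)$. By \eqref{sign}, its maximum over $J$ is attained only at interior points, and these are roots of $g_T$. This proves (b).

Finally, (b) provides a root in $[m_0/2,2m_0]$ for all large $T$. The root minimizing $|\log m|$ then satisfies $|\log\hat m_T|\le|\log m_0|+\log2$, and (a) applies.
\end{proof}

\section{Proofs of the complementary results}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:transient}]
Let $\Pb_0$ and $\Pb_1$ correspond to shape parameters $m_0\ne m_1$. The density of $\Pb_1$ with respect to $\Pb_0$ on $[0,T]$ is
\[
L_T=\exp\Big(\int_0^T\xi_t\,dB_t-\frac12\int_0^T\xi_t^2\,dt\Big),\qquad\xi_t=\frac{\alpha_0}\sigma(X_t^{m_0}-X_t^{m_1}).
\]
By \eqref{sol}, $X_t\le Z_t$ decays exponentially under $\Pb_0$. So $\int_0^\infty\xi_t^2\,dt<\infty$ and $L_T\to L_\infty\in(0,\infty)$ a.s. Let $E_T$ be the event that the estimator is within $|m_0-m_1|/2$ of $m_0$. If $\Pb_0(E_T)\to1$, then $L_T1_{E_T}\to L_\infty$ in $\Pb_0$-probability, and Fatou's lemma gives
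\[
\liminf_T\Pb_1(E_T)=\liminf_T\E_0[L_T1_{E_T}]\ge\E_0[L_\infty]>0.
\]
Hence the estimator does not converge to $m_1$ under $\Pb_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
By equivalence of laws, we may assume that $\log X=\log x_0+\sigma B$ on $[0,T]$. Its maximum is attained at a unique time $\tau\in(0,T)$. On the given event, $S_T(m)^{1/m}\to X_\tau>\max(1,x_0,X_T)$ as $m\to\infty$. So \eqref{ito} and \eqref{AC} give
\[
\frac{A_T(m)}{\sqrt{C_T(m)}}\sim\frac{\sigma^2}2R(m),\qquad R(m):=\frac{mS_T(m)}{\sqrt{S_T(2m)}}=\frac{m\int e^{-m\rho_s}\,ds}{\big(\int e^{-2m\rho_s}\,ds\big)^{1/2}},
\]
where $\rho_s=\log(X_\tau/X_{\tau+s})$ and the integrals are over $[-\tau,T-\tau]$. We have $(A_T/\sqrt{C_T})'=g_T/C_T^{3/2}$, and $\sup_\alpha l_T=A_T^2/(2\sigma^2C_T)$ when $A_T>0$. Both assertions therefore follow from
\begin{equation}\label{osc}
\liminf_{m\to\infty}R(m)<\infty=\limsup_{m\to\infty}R(m)\quad\text{a.s.}
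\end{equation}

Given $\tau$, the two halves of $\rho/\sigma$ are independent Brownian meanders \cite{De}. The law of a meander is equivalent to that of a three-dimensional Bessel process started at $0$, on the same time interval \cite{Im}. To prove \eqref{osc}, we may thus fix $\tau$ and take the two halves to be independent Bessel processes of this kind, defined for all time. Their Green function gives $\E\int_\R e^{-\rho_s}ds=4\int_0^\infty re^{-\sigma r}dr<\infty$.

For $\delta>0$, transience gives $\inf_{|s|\ge\delta}\rho_s>0$. So $\int_{|s|\ge\delta}e^{-m\rho_s}ds$ decays exponentially in $m$, whereas $(\int_{|s|<\delta}e^{-m\rho_s}ds)^{1/m}\to1$. The two limits in \eqref{osc} are therefore unchanged if the integrals are taken over any other interval around $0$. By Blumenthal's zero--one law, both are a.s.\ constant.

Now take the integrals over $\R$. By Brownian scaling, each $R(m)$ has the law of the finite variable $R(1)$. This variable is unbounded, because $R(1)\ge(\int_\R e^{-\rho_s}ds)^{1/2}$ and $\rho$ stays below $1$ on any given bounded interval with positive probability. For every $c$, along integers $n$,
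\[
\Pb(R(n)\ge c\text{ infinitely often})\ge\Pb(R(1)\ge c)>0.
\]
In the same way, $\Pb(R(n)\le c\text{ infinitely often})>0$ for large $c$. This proves \eqref{osc}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Choose $0<2p<\gamma-1$, so that $\pi(x^m)<\infty$ for $m\ge-2p$. The ergodic theorem, \eqref{slln}, \eqref{Udec} and \eqref{ito} show that $S_T(\pm p)/T$ and $X_T^{\pm p}/T$ are a.s.\ bounded for $T\ge1$. For complex $m$ with $|m|\le p$ we have $|x^m|\le x^p+x^{-p}$. So, by \eqref{ito}, the entire functions $S_T/T$ and $U_T/T$ are uniformly bounded on the circle $|m|=p$, and hence inside it. Since $A_T/m$ and $C_T/m^2$ are entire, so is
\[
G_T:=\frac{g_T}{T^2m^3}=\frac1{T^2}\Big[\frac{C_T}{m^2}\Big(\frac{A_T}m\Big)'-\frac{A_T}{2m}\Big(\frac{C_T}{m^2}\Big)'\Big].
\]
By Cauchy's estimates, the family $(G_T)_{T\ge1}$ is equicontinuous near $0$.

By Step 1 of Appendix \ref{app:A} and \eqref{cov}, for $m>0$,
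\[
G_T(m)\to G(m):=\alpha_0\,\big[\pi(f_m^2/m^2)\big]^2\Cov_{\nu_m}(mr_m,\,q_m-1/m).
\]
As $m\downarrow0$,
\[
\frac{f_m}m\to-\log x,\qquad mr_m\to\frac{x^{m_0}-1}{\log x},\qquad q_m-\frac1m\to\frac12\log x.
\]
For $m\le1$ we have $|f_m/m|\le(1+x)|\log x|$ and $|q_m-1/m|\le|\log x|$, so dominated convergence applies to the integrals in $G$. The last two limits are strictly increasing in $x$, and Chebyshev's identity gives $G(0+)>0$. By equicontinuity, there is $\delta>0$ with $G_T>0$ on $(0,\delta]$ for all large $T$. The final assertion follows from Theorem \ref{thm}.
\end{proof}

\end{document}
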